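# Embedded Ridge Approximations of Diffusion Networks: Logarithmically Many Directions Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedded ridge approximation replaces each component of a simulated field by a function of a few linear combinations of the inputs. It rests on the hypothesis that physical fields are localised. We prove a quantitative form of this hypothesis for the gradient field of a steady diffusion network. We assume independent uniform inputs, uniformly monotone edge laws, and a bound on the combined relative effect of the inputs on each law. On any such network with $n$ nodes, a fixed relative mean-square error in the energy norm is attained with $O(\log n)$ inputs per edge. The constant is independent of the graph, the nominal conductances, the sources and the number of inputs. For linear laws with affine, uniformly elliptic input dependence, it is polynomial in the inverse error. For small fixed error, the order $\log n$ is optimal in the worst case, even with arbitrary ridge directions and profiles. At fixed error, polylogarithmically many black-box evaluations suffice to construct the approximation. The proof rests on a sharp vector-valued localisation inequality for electrical flows.

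## 1. Introduction

Heat conduction, groundwater flow and electrical conduction are modelled by diffusion equations. Many discretisations turn such an equation into a network, whose nodes carry potentials and whose edges carry fluxes. Uncertainty in the material enters through inputs $\mathbf x\in\mathbb R^d$, where $d$ may be as large as the number of cells. A simulation returns the potential difference across every edge. Quantities of interest (qois), such as pressure drops, are weighted sums of this field.

Wong, Seshadri, Parks and Girolami [1] proposed to emulate a field $\mathbf f=(f_1,\dots,f_N)$ one component at a time:

$$f_e(\mathbf x)\approx g_e(W_e^T\mathbf x),\qquad W_e\in\mathbb R^{d\times r},\quad e=1,\dots,N. \tag{1}$$

This is an *embedded ridge approximation*. The orthonormal columns of $W_e$ are the *ridge directions*, and $g_e$ is the *ridge profile*. Their argument for a small $r$ is *localisation*: each component should respond mainly to a few nearby inputs. Their error analysis assumes the form (1), and their airfoil computations support it.

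Does a diffusion field have to be localised? Every input generally affects every component. Channels of high conductivity carry perturbations over long distances, and a general network has no useful notion of nearness. Moreover, the inputs that matter to a component can change with $\mathbf x$, whereas $W_e$ must be fixed.

Earlier results use additional structure. Zahm et al. [2] bound the error of a single subspace shared by all components, which requires a decaying spectrum. Bachmayr, Cohen and Migliorati [3] exploit locally supported inputs in sparse polynomial approximation, with rates that depend on decaying amplitudes. Hou, Li and Zhang [4] use the low stochastic dimension of a coefficient on small patches to build multiscale bases. Rebeschini and Tatikonda [5] and Shin, Anitescu and Zavala [6] prove that sensitivities decay with graph distance, at rates governed by a spectral gap or a condition number. Such rates deteriorate under mesh refinement.

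The closest results hold on arbitrary graphs. Rossignol [7] showed that effective resistances with independent, uniformly elliptic resistors are concentrated on interactions of low order. Schild, Rao and Srivastava [8] bounded the norm of the entrywise absolute transfer-current matrix by $O(\log^2 n)$. Gurel-Gurevich, Nachmias and Sachdeva [9] improved this to $2\log n$, which has the optimal order. The last two results concern the linear response at fixed conductances.

In this paper we determine the worst-case ridge dimension of the full input-to-field map. Under the assumptions of Section 2, and for small fixed error, it has order $\log n$. The upper bound holds with coordinate directions and for nonlinear laws. It needs no geometry, spectral gap or decay of the inputs. The lower bound holds for linear planar networks, against all choices of directions.

Section 2 states the localisation inequality and the approximation theorem. Section 3 bounds the number of model evaluations. Section 4 gives examples, including the lower bound. The longer proofs are in the appendices.

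*Notation.* Expectations are over $\mathbf x$, and $\partial_j=\partial/\partial x_j$. We write $|\cdot|_p$ for the $\ell^p$ norm of a vector, with $|\cdot|=|\cdot|_2$, and $\|\cdot\|_p$ for an $L^p$ norm on a probability space. Logarithms are natural. Constants $C$ depend only on their subscripts and may change between lines.

## 2. Embedded ridge approximation of network fields

Consider a connected graph with $n\ge2$ nodes and $N$ oriented edges $e=(e^-,e^+)$. Parallel edges are allowed, and loops are not. Given nominal conductances $c_e>0$, define the weighted gradient

$$(Gu)_e=\sqrt{c_e}\,\big(u(e^+)-u(e^-)\big).$$

The *network field* $\mathbf f(\mathbf x)\in\mathbb R^N$ solves

$$\mathbf f=Gu+\boldsymbol\beta,\qquad G^T\big(K_e(f_e,\mathbf x)\big)_{e=1}^N=\mathbf b. \tag{2}$$

Here $\mathbf b$ is a fixed source with zero sum, $\boldsymbol\beta$ is a fixed vector of imposed potential drops, and $K_e$ is the law of edge $e$. We make two assumptions:

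1. the input $\mathbf x$ is uniformly distributed on $[-1,1]^d$;
2. each $K_e(t,\mathbf x)$ is continuously differentiable and, for some $\kappa\ge1$ and all $e,t,\mathbf x$,
$$\kappa^{-1}\le\partial_tK_e\le\kappa,\qquad \sum_{j=1}^d|\partial_jK_e(t,\mathbf x)|\le\kappa|t|. \tag{3}$$

Equations (2) are the optimality conditions of a strongly convex problem for $u$ modulo constants. Thus $\mathbf f$ exists and is unique. It is continuously differentiable by the implicit function theorem.

Condition (3) places no restriction on the ratios of the $c_e$. An input may act on any number of edges, and different inputs may overlap.

**Definition 2.1 (Affine network).** A network is *affine with parameter* $\theta\in(0,1)$ if

$$K_e(t,\mathbf x)=\Big(1+\sum_jx_j\psi_{je}\Big)t,\qquad \sum_j|\psi_{je}|\le\theta\quad\text{for every }e.$$

This is the usual uniform ellipticity assumption. It implies (3) with $\kappa=1/(1-\theta)$.

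We measure errors against the nominal energy $\mathcal E=|\mathbf f(0)|^2$, assumed positive:

$$\operatorname{err}(\widehat{\mathbf f})^2=\mathcal E^{-1}\,\mathbb E\,|\mathbf f(\mathbf x)-\widehat{\mathbf f}(\mathbf x)|^2 .$$

Every qoi $\boldsymbol\omega^T\mathbf f$ is then approximated with root-mean-square error at most $|\boldsymbol\omega|\sqrt{\mathcal E}\operatorname{err}(\widehat{\mathbf f})$.

### 2.1 Localisation of the linear response

Let $\Pi$ be the orthogonal projector onto the range of $G$, known as the symmetrised transfer-current matrix. Perturbing an input acts as a source on the edges, and $\Pi$ maps this source to the response. The first theorem limits the number of sources to which an edge can respond appreciably.

**Theorem 2.1.** *Let $1<p<2$. For every connected graph with $n\ge2$ nodes, all positive conductances, and all $\mathbf w_1,\dots,\mathbf w_d\in\mathbb R^N$,*

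$$\sum_e\Big(\sum_j|(\Pi\mathbf w_j)_e|^p\Big)^{2/p}\le C_p(\log n)^{2/p-1}\sum_e\Big(\sum_j|w_{je}|\Big)^2. \tag{4}$$

*Proof.* See Appendix A. ∎

The bound of [9], combined with Hölder's inequality, gives (4) with twice this exponent of $\log n$. The exponent in (4) is optimal, as Section 4.1 shows.

### 2.2 A bound on the ridge dimension

**Theorem 2.2.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le1/2$. There are sets $J_e\subset\{1,\dots,d\}$ of size at most $r$, and polynomials $g_e$ of total degree at most $k$, such that $\widehat f_e(\mathbf x)=g_e(\mathbf x_{J_e})$ satisfies $\operatorname{err}(\widehat{\mathbf f})\le\epsilon$. One can take*

$$r=\big\lceil \exp(C_\kappa\epsilon^{-2})\log n\big\rceil,\qquad k=\lceil C_\kappa\epsilon^{-2}\rceil. \tag{5}$$

*For an affine network with parameter $\theta$, one can take*

$$r=\big\lceil C_\theta\,\epsilon^{-\gamma}\log n\big\rceil,\qquad k=\lceil C_\theta\log(1/\epsilon)\rceil,\qquad \gamma=4+\frac{\log 9}{\log(1/\theta)}. \tag{6}$$

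*Proof.* See Appendix B. ∎

The matrices $W_e$ supplied by the theorem select coordinates. Each component therefore depends on few inputs, as the localisation hypothesis asks, although these inputs need not be close to $e$ in the graph. The sets $J_e$ may depend on the sources, but not on $\mathbf x$. The error is summed over edges, so an edge with little energy may have a large relative error.

Theorem 2.1 alone gives important inputs that vary with $\mathbf x$. We pass to fixed sets by the hypercontractivity argument behind Friedgut's junta theorem [10].

## 3. Computing the approximation: Number of model evaluations

The following procedure uses only evaluations of $\mathbf f$, together with $n$ and $\kappa$ (or $\theta$). It does not use the graph or the laws. It is a sparse version of the low-degree algorithm of Linial, Mansour and Nisan [11], in the spirit of Eskenazis and Ivanisvili [12]. As in [1], all components share the same evaluations.

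Let $\Phi_\nu$, $\nu\in\mathbb N_0^d$, be the orthonormal tensor Legendre polynomials. Let $\Lambda(J)$ be the set of multi-indices supported in $J$ with $|\nu|_1\le k$.

**Algorithm 1.** Embedded ridge approximation from random evaluations.

*Data:* $B$ batches, each of $M_0$ pairs $(\mathbf x,\mathbf f(\mathbf x))$, with all inputs independent.

1. For each $e$ and each $|\nu|_1\le k$, average $f_e\Phi_\nu$ within every batch. Let $\widehat a_{e\nu}$ be the median of these averages.
2. For each $e$, choose $\widehat J_e$ to maximise $\sum_{\nu\in\Lambda(J)}\widehat a_{e\nu}^2$ over sets $J$ of size at most $r$.
3. Return $\widehat f_e=\sum_{\nu\in\Lambda(\widehat J_e)}\widehat a_{e\nu}\Phi_\nu$.

**Theorem 3.1.** *In the setting of Theorem 2.2, take $r,k$ from (5), or from (6) for an affine network. For $0<\delta<1$, set*

$$B=\Big\lceil8\log\frac{N(d+1)^k}{\delta}\Big\rceil,\qquad M_0=\Big\lceil\frac{36(1+\kappa^2)^2\,3^k}{\epsilon^2}\binom{r+k}{k}\Big\rceil .$$

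*With probability at least $1-\delta$, Algorithm 1 has $\operatorname{err}(\widehat{\mathbf f})\le2\epsilon$. The number of evaluations satisfies*

$$M=BM_0\le C_{\kappa,\epsilon}(\log n)^k\log(2Nd/\delta).$$

*Proof.* See Appendix C. ∎

The exponent $k$ depends on the accuracy, but not on $n$, $N$ or $d$. The theorem counts evaluations only. Step 2 is an exhaustive search, and we make no claim about its arithmetic cost.

## 4. Examples

### 4.1 Nested Wheatstone bridges

A linear function of many inputs has a single ridge direction. A lower bound for (1) must therefore use the nonlinear dependence on $\mathbf x$. Fix $\theta\in(0,1)$ and put $\varphi(t)=1/(2+\theta t)$.

**Lemma 4.1.** *There is $c_\theta>0$ with the following property. Let $h(\mathbf x)=\sum_js_j\varphi(x_j)$, where $s_j\in\{0,\pm1\}$ and exactly $L\ge1$ of the $s_j$ are nonzero. If $W$ has $r\le c_\theta L$ orthonormal columns, then every measurable $g$ satisfies*

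$$\mathbb E\big(h(\mathbf x)-g(W^T\mathbf x)\big)^2\ge c_\theta L.$$

*Proof.* See Appendix D. ∎

**Theorem 4.1.** *For every $\theta\in(0,1)$ and integer $L\ge1$, there is a planar affine network with parameter $\theta$ and at most $4^L$ nodes on which every approximation (1) with $r\le c_\theta L$ has $\operatorname{err}^2\ge2c_\theta$. All nominal conductances equal one, and each input acts on a single edge.*

*Proof.* We add bridges to the recursive diamond graph. Let $\Gamma_0$ be a unit edge between two terminals, called a *leaf*. The network $\Gamma_i$ has two terminals and two midpoints. Each terminal is joined to each midpoint by a copy of $\Gamma_{i-1}$. The midpoints are joined by one edge, a *bridge of level $i$*. Then $\Gamma_L$ is planar and has $4^L$ leaves and at most $4^L$ nodes. Give bridge $j$ the conductance $1+\theta x_j$.

Suppose that $\Gamma_i$ is driven only through its terminals. By induction, all its bridges are balanced and carry no current. It acts as a unit resistor, and each leaf sees $\pm2^{-i}$ times the terminal voltage.

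Now inject a current $2^i$ at one end of a level-$i$ bridge $j$, and withdraw it at the other. The solution has potentials $\pm v/2$ at the two ends. It has potential zero at the terminals of this copy of $\Gamma_i$ and everywhere outside the copy. Current balance gives $(1+\theta x_j)v+v=2^i$, so $v=2^i\varphi(x_j)$. Every leaf of the copy sees $\pm\varphi(x_j)$, and all other bridges see zero.

Apply these sources at all bridges simultaneously. Each leaf lies in one copy at each level, so its voltage has the form in Lemma 4.1. The leaves contribute a mean squared error of at least $c_\theta L4^L$. The nominal energy equals the power supplied, which is

$$\mathcal E=\sum_{i=1}^L4^{L-i}\cdot2^i\cdot2^{i-1}=L4^L/2 .$$

Dividing gives the claim. ∎

Thus, for fixed $\theta$ and sufficiently small fixed $\epsilon$, the worst-case ridge dimension over affine networks with at most $n$ nodes is $\Theta(\log n)$.

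In this example, $\sum_e|\nabla f_e(0)|_p^2\ge(\theta^2/8)L^{2/p-1}\mathcal E$. Since (4) implies the gradient bound (B.2) below, its exponent cannot be reduced.

Ellipticity alone does not imply Theorem 2.2. Replace $G$ by the matrix that stacks $I_d$ on an orthogonal matrix with entries $\pm d^{-1/2}$. Use the laws $(1+\theta x_j)t$ in the first block and $t$ in the second, with $\mathbf b=\mathbf 1$ and $\boldsymbol\beta=0$. Then $u_j=\varphi(x_j)$ and $\mathcal E=d/2$. Lemma 4.1, applied to the second block, gives $\operatorname{err}^2\ge2c_\theta$ whenever $r\le c_\theta d$.

### 4.2 A chain of resistors

Pass a unit current through $N=d$ edges in series, with conductances $1+\theta x_e$. Then $f_e=1/(1+\theta x_e)$ and $\mathcal E=N$. This field has the form (1) exactly, with $r=1$.

Its covariance is $v_\theta I$ for some $v_\theta>0$. Any approximation with values in a fixed $M$-dimensional space, such as the span of $M$ snapshots, therefore has $\operatorname{err}^2\ge v_\theta(1-M/N)$. Appendix D also shows that a single shared matrix $W$ with at most $N/3$ columns gives $\operatorname{err}^2\ge\theta^2/576$.

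Hence reduced bases and shared subspaces both need dimension of order $n$ on a class where embedded ridges need only order $\log n$.

### 4.3 Finite element models

Consider $-\operatorname{div}(a\nabla u)=b$, with a scalar coefficient

$$a(\mathbf x,\mathbf s)=\bar a(\mathbf s)+\sum_jx_j\psi_j(\mathbf s),\qquad \sum_j|\psi_j|\le\theta\bar a,\qquad \bar a>0 .$$

Use linear elements on a connected simplicial mesh without obtuse dihedral angles. On a simplex $T$ with barycentric coordinates $\lambda_v$,

$$\int_Ta|\nabla u|^2=\Big(\int_Ta\Big)\sum_{\{v,v'\}\subset T}(-\nabla\lambda_v\cdot\nabla\lambda_{v'})\,(u(v)-u(v'))^2 .$$

The weights are nonnegative, so the positive ones define an affine network with parameter $\theta$. For Dirichlet conditions, merge the boundary nodes, place their values in $\boldsymbol\beta$, and discard the resulting loops, whose components are constant.

Theorems 2.2 and 3.1 therefore apply to the weighted potential differences along mesh edges. Their constants do not depend on the domain, the spatial dimension, the mesh grading or the contrast of $\bar a$.

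## 5. Conclusions

For diffusion networks satisfying Assumptions 1 and 2, localisation follows from the governing equations. At fixed energy error, each component of the gradient field needs only $O(\log n)$ inputs, and polylogarithmically many evaluations suffice to find an approximation. At small fixed error, general ridge directions cannot improve the worst-case order. We have not determined the optimal dependence on $\epsilon$ or the optimal number of evaluations. The proof uses the maximum principle, so it does not cover systems such as elasticity.

## A. Proof of Theorem 2.1

Put $\ell=\log n$. We prove a weighted statement. Let $\mu$ be a strictly positive probability vector on the edges, with $\sum_j|w_{je}|\le\sqrt{\mu_e}$ for every $e$. Then

$$\sum_{j,e}\mu_e^{1-p/2}|(\Pi\mathbf w_j)_e|^p\le C_p\,\ell^{1-p/2}. \tag{A.1}$$

To deduce (4), set $a_e=\sum_j|w_{je}|$ and normalise so that $\sum_ea_e^2=1/3$. Let $z_e=(\sum_j|(\Pi\mathbf w_j)_e|^p)^{1/p}$, and assume $\mathbf z\ne0$. Choose

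$$\mu_e=a_e^2+\frac{z_e^2}{3|\mathbf z|^2}+\frac1{3N}.$$

The left side of (A.1) is at least $3^{p/2-1}|\mathbf z|^p$. This gives $|\mathbf z|^2\le C_p\ell^{2/p-1}$, as required.

We will twice use the following fact. If $1\le p_0<p<2$, splitting the integral at $\lambda=\ell^{-1/2}$ gives

$$\int_0^\infty\lambda^{p-1}\min\big(\ell^{1-p_0/2}\lambda^{-p_0},\lambda^{-2}\big)\,d\lambda\le C_{p,p_0}\,\ell^{1-p/2}. \tag{A.2}$$

**Setting.** Define a probability measure on the nodes by $m(v)=\frac12\sum_{e\ni v}\mu_e$. Norms and inner products of node functions refer to $m$. Let $G^*$ be the adjoint of $G:L^2(m)\to\mathbb R^N$, and put $\Delta=G^*G$. Thus

$$\Delta\phi(v)=m(v)^{-1}\sum_{e=\{v,v'\}}c_e\big(\phi(v)-\phi(v')\big).$$

Let $A=\Delta^{1/2}$, inverted on functions of mean zero. On such functions $GA^{-1}$ is an isometry. Setting $y_j=A^{-1}G^*\mathbf w_j$, we have

$$\Pi\mathbf w_j=GA^{-1}y_j,\qquad \sum_j\|y_j\|_2^2=\sum_j|\Pi\mathbf w_j|^2\le1. \tag{A.3}$$

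The Poisson semigroup is

$$Q_s=e^{-sA}=\int_0^\infty\frac{s\,e^{-s^2/4t}}{2\sqrt\pi\,t^{3/2}}\,e^{-t\Delta}\,dt .$$

It is self-adjoint and preserves constants. For $s>0$, its kernel $q_s(z,v)$ with respect to $m$ is strictly positive. We use two classical facts about symmetric Markov semigroups [13, Chapters III and IV].

* *Maximal inequality.* For $\pi\ge0$, the function $\pi^*=\sup_sQ_s\pi$ satisfies $m(\pi^*>t)\le C\|\pi\|_1/t$. This follows from the Hopf–Dunford–Schwartz inequality for the time averages of $e^{-t\Delta}$. Indeed, the weight above is bounded by the decreasing function $s^{-2}\min(1,(t/s^2)^{-3/2})$, whose integral is $3$.
* *Stein's square-function inequality.* The function $S\phi=(\int_0^\infty s|AQ_s\phi|^2ds)^{1/2}$ satisfies $\|S\phi\|_q\le C_q\|\phi\|_q$ for $1<q<\infty$.

Neither constant depends on the semigroup. If $y$ has mean zero, the spectral theorem gives $\langle y,\phi\rangle=4\int_0^\infty s\langle AQ_sy,AQ_s\phi\rangle ds$. Taking $\phi=y$, and then using duality with Stein's inequality, gives

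$$\|Sy\|_2=\tfrac12\|y\|_2,\qquad \|y\|_p\le C_p\|Sy\|_p. \tag{A.4}$$

**Lemma A.1.** *For $1<p<2$, $\sum_j\|y_j\|_p^p\le C_p\ell^{1-p/2}$.*

The weighted Cauchy–Schwarz step and the use of entropy below follow the ideas of [8, 9]. We apply the maximal inequality to each source separately.

*Proof.* Let $\alpha_{je}=|w_{je}|/\sqrt{\mu_e}$, so that $\sum_j\alpha_{je}\le1$. Define

$$\pi_j(v)=\frac1{2m(v)}\sum_{e\ni v}\alpha_{je}\mu_e,\qquad\text{so that}\qquad\sum_j\|\pi_j\|_1\le1 .$$

Fix a node $z$. Write $q=q_s(z,\cdot)$ and $\bar q_e=\frac12(q(e^+)+q(e^-))$. We have $AQ_sy_j(z)=\mathbf w_j^TGq$ and $\sum_e\alpha_{je}\mu_e\bar q_e=Q_s\pi_j(z)$. By Cauchy–Schwarz,

$$|AQ_sy_j(z)|^2\le Q_s\pi_j(z)\sum_e\alpha_{je}\frac{(Gq)_e^2}{\bar q_e}.$$

Therefore

$$(Sy_j)^2\le\pi_j^*I_j,\qquad I_j(z)=\int_0^\infty s\sum_e\alpha_{je}\frac{(Gq)_e^2}{\bar q_e}\,ds. \tag{A.5}$$

Let $H(s)=\int q\log q\,dm$. Since $\partial_s^2q=\Delta q$ and $\int q\,dm=1$,

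$$H''(s)=(Gq)^TG\log q+\int\frac{(\partial_sq)^2}{q}\,dm\ \ge\ \sum_e\frac{(Gq)_e^2}{\bar q_e}.$$

The inequality holds because the logarithmic mean is at most the arithmetic mean.

Both $H$ and $H'$ tend to zero exponentially as $s\to\infty$. Hence $\int_{s_0}^\infty(s-s_0)H''ds=H(s_0)$. As $s_0\downarrow0$, we have $H(s_0)\to\log(1/m(z))$. Monotone convergence gives $\sum_jI_j(z)\le\log(1/m(z))$, and so

$$\sum_j\|I_j\|_1\le\sum_zm(z)\log\frac1{m(z)}\le\ell .$$

By (A.5), for all $\lambda,t>0$,

$$\sum_jm(Sy_j>\lambda)\le\sum_jm(\pi_j^*>t)+\sum_jm(I_j>\lambda^2/t)\le\frac Ct+\frac{t\ell}{\lambda^2}.$$

Taking $t=\lambda/\sqrt\ell$ bounds the left side by $C\sqrt\ell/\lambda$. It is also at most $\lambda^{-2}$, by (A.3) and (A.4). Now (A.2) with $p_0=1$ gives $\sum_j\|Sy_j\|_p^p\le C_p\ell^{1-p/2}$. Apply (A.4). ∎

**Lemma A.2.** *If $y$ has mean zero, $1<p<2$ and $\lambda>0$, then*

$$\mu\big\{e:|(GA^{-1}y)_e|>\lambda\sqrt{\mu_e}\big\}\le3\lambda^{-p}\|y\|_p^p .$$

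This uses the obstacle method of Ouyang, Spector and Stockdale [14], which Wang [15] adapted to normalised graph Laplacians. We give a proof because our node measure is not the degree measure.

*Proof.* Let $\phi$ minimise

$$\tfrac12\langle A\phi,\phi\rangle-\langle y,\phi\rangle+\lambda\|\phi\|_1 .$$

This convex function is coercive because $y$ has mean zero. Put $\sigma=y-A\phi$. Optimality gives $|\sigma|\le\lambda$, with $\sigma=\lambda\operatorname{sign}\phi$ wherever $\phi\ne0$. In particular, $\phi(v)>\phi(v')$ implies $\sigma(v)\ge\sigma(v')$.

For $\chi=|\sigma|^{p-1}\operatorname{sign}\sigma$, it follows that

$$\langle A\phi,\chi\rangle=\lim_{s\downarrow0}\frac1{2s}\sum_{v,v'}q_s(v,v')m(v)m(v')\big(\phi(v)-\phi(v')\big)\big(\chi(v)-\chi(v')\big)\ge0 .$$

Thus $\|\sigma\|_p^p\le\langle y,\chi\rangle$, and Hölder's inequality gives $\|\sigma\|_p\le\|y\|_p$. Consequently,

$$m(\phi\ne0)\le\lambda^{-p}\|y\|_p^p,\qquad\|\sigma\|_2^2\le\lambda^{2-p}\|y\|_p^p .$$

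Now $GA^{-1}y=G\phi+GA^{-1}\sigma$. The first term vanishes outside the edges that meet $\{\phi\ne0\}$, and these have $\mu$-measure at most $2m(\phi\ne0)$. The second exceeds $\lambda\sqrt{\mu_e}$ in modulus on a set of $\mu$-measure at most $\lambda^{-2}\|\sigma\|_2^2$. Add the two bounds. ∎

To finish, put $\mathcal N(\lambda)=\sum_j\mu\{e:|(\Pi\mathbf w_j)_e|>\lambda\sqrt{\mu_e}\}$. The two lemmas, with exponent $p_0=(1+p)/2$, give $\mathcal N(\lambda)\le C_p\ell^{1-p_0/2}\lambda^{-p_0}$. By (A.3), also $\mathcal N(\lambda)\le\lambda^{-2}$. The left side of (A.1) equals $p\int_0^\infty\lambda^{p-1}\mathcal N(\lambda)d\lambda$, so (A.2) proves (A.1). ∎

## B. Proof of Theorem 2.2

**Bounds at a fixed input.** By (2), the change in the vector $(K_e)$ between inputs $0$ and $\mathbf x$ is orthogonal to $\mathbf f(\mathbf x)-\mathbf f(0)$. With (3), this gives

$$\kappa^{-1}|\mathbf f(\mathbf x)-\mathbf f(0)|^2\le\kappa\,|\mathbf f(0)|\,|\mathbf f(\mathbf x)-\mathbf f(0)| .$$

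Hence

$$|\mathbf f(\mathbf x)|^2\le(1+\kappa^2)^2\mathcal E. \tag{B.1}$$

Let $T=\operatorname{diag}(\partial_tK_e)$ and $\mathbf v_j=(\partial_jK_e)_e$, both evaluated at the solution. Differentiating (2) shows that $\partial_j\mathbf f$ lies in the range of $G$ and that $T\partial_j\mathbf f+\mathbf v_j$ is orthogonal to this range. Equivalently,

$$T^{1/2}\partial_j\mathbf f=-\Pi_{\mathbf x}T^{-1/2}\mathbf v_j,$$

where $\Pi_{\mathbf x}$ is the projector for the conductances $c_eT_{ee}$. Since $\sum_j|v_{je}|\le\kappa|f_e|$, Theorem 2.1 and (B.1) give

$$\sum_e|\nabla f_e(\mathbf x)|_p^2\le C_{\kappa,p}\,\ell^{2/p-1}\mathcal E,\qquad1<p\le2, \tag{B.2}$$

for every $\mathbf x$. The case $p=2$ uses only that $\Pi_{\mathbf x}$ is a contraction.

**Truncating the degree.** Write $f_e=\sum_\nu a_{e\nu}\Phi_\nu$, and put $R_k=\sum_e\sum_{|\nu|_1>k}a_{e\nu}^2$. The Legendre equation and Bessel's inequality give

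$$\sum_\nu\nu_j(\nu_j+1)a_{e\nu}^2\le\mathbb E\big[(1-x_j^2)(\partial_jf_e)^2\big].$$

Summing over $j$ and $e$, and using (B.2) with $p=2$, yields

$$R_k\le C_\kappa\mathcal E/(k+1). \tag{B.3}$$

For an affine network, let $\Psi=\operatorname{diag}(\sum_jx_j\psi_{je})$. Then (2) implies $\mathbf f=\mathbf f(0)-\Pi\Psi\mathbf f$, so $\mathbf f=\sum_{i\ge0}(-\Pi\Psi)^i\mathbf f(0)$. The $i$-th term is a polynomial of degree at most $i$, with norm at most $\theta^i\sqrt{\mathcal E}$. Therefore

$$R_k\le\theta^{2k+2}\mathcal E/(1-\theta)^2. \tag{B.4}$$

**Selecting the inputs.** Every polynomial $g$ of degree at most $k$ satisfies $\|g\|_4\le3^{k/2}\|g\|_2$. For independent random signs this is Bonami's inequality [16]. It passes to uniform inputs through the binary expansions $x_j=\sum_{i\ge1}\pm2^{-i}$. By duality, the orthogonal projector $\mathcal P_k$ onto these polynomials satisfies

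$$\|\mathcal P_kg\|_2\le3^{k/2}\|g\|_{4/3}\qquad\text{for all }g\in L^2.$$

Let $\mathbb E_j$ denote averaging over $x_j$. The fundamental theorem of calculus gives $|f_e-\mathbb E_jf_e|\le2\,\mathbb E_j|\partial_jf_e|$. Hence

$$\iota_{ej}:=\Big(\sum_{|\nu|_1\le k,\ \nu_j>0}a_{e\nu}^2\Big)^{1/2}=\|\mathcal P_k(f_e-\mathbb E_jf_e)\|_2\le2\cdot3^{k/2}\|\partial_jf_e\|_{4/3}.$$

By Jensen's inequality, the vector $\iota_e=(\iota_{ej})_j$ satisfies

$$|\iota_e|_{4/3}^2\le4\cdot3^k\big(\mathbb E|\nabla f_e|_{4/3}^{4/3}\big)^{3/2}\le4\cdot3^k\,\mathbb E|\nabla f_e|_{4/3}^2 .$$

Let $J_e$ index the $\min(r,d)$ largest entries of $\iota_e$. Every other entry is at most $r^{-3/4}|\iota_e|_{4/3}$, so

$$\sum_{j\notin J_e}\iota_{ej}^2\le r^{-1/2}|\iota_e|_{4/3}^2 .$$

Define $g_e=\sum_{\nu\in\Lambda(J_e)}a_{e\nu}\Phi_\nu$. Each omitted coefficient either has degree above $k$ or contributes to some $\iota_{ej}$ with $j\notin J_e$. By (B.2) with $p=4/3$,

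$$\operatorname{err}^2\le R_k/\mathcal E+C_\kappa3^k\sqrt{\ell/r}.$$

Choose the least $k\ge0$ for which (B.3), or (B.4) in the affine case, bounds the first term by $\epsilon^2/2$. The second term is at most $\epsilon^2/2$ once $r\ge C_\kappa9^k\epsilon^{-4}\ell$.

In general $k\le C_\kappa\epsilon^{-2}$, which gives (5). In the affine case $k\le C_\theta+\log(1/\epsilon)/\log(1/\theta)$, which gives (6). ∎

## C. Proof of Theorem 3.1

For $|\nu|_1\le k$, we have $\|\Phi_\nu\|_\infty^2=\prod_j(2\nu_j+1)\le3^k$. Put $\eta_e=2\cdot3^{k/2}\|f_e\|_2/\sqrt{M_0}$. By Chebyshev's inequality, a batch average differs from $a_{e\nu}$ by more than $\eta_e$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\exp(-B/8)$.

There are at most $N(d+1)^k$ pairs $(e,\nu)$. With probability at least $1-\delta$, all estimates are therefore within $\eta_e$. We work on this event.

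Fix $e$. Put $\Lambda=\Lambda(J_e)$, with $J_e$ from Theorem 2.2, and $\widehat\Lambda=\Lambda(\widehat J_e)$. Write $a_X$ for the coefficients of $f_e$ indexed by $X$. On any subset of $\Lambda$ or of $\widehat\Lambda$, the estimation error has Euclidean norm at most $\zeta_e=\binom{r+k}k^{1/2}\eta_e$.

Step 2 ensures $|\widehat a_{\Lambda\setminus\widehat\Lambda}|\le|\widehat a_{\widehat\Lambda\setminus\Lambda}|$. Hence $|a_{\Lambda\setminus\widehat\Lambda}|\le|a_{\widehat\Lambda\setminus\Lambda}|+2\zeta_e$. Including the coefficients outside both sets gives $|a_{\widehat\Lambda^c}|\le|a_{\Lambda^c}|+2\zeta_e$, and so

$$\|f_e-\widehat f_e\|_2\le|a_{\Lambda^c}|+3\zeta_e .$$

Take the Euclidean norm over $e$. The first term contributes at most $\epsilon\sqrt{\mathcal E}$, by Theorem 2.2. So does the second, by (B.1) and the choice of $M_0$. The bound on $M$ follows from $\binom{r+k}k\le(r+1)^k$. ∎

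## D. Proof of Lemma 4.1

We construct a test function that is orthogonal to every function of $W^T\mathbf x$ and correlates with $h$.

On the open cube, let $\rho_j=1-x_j^2$. Let $P(\mathbf x)$ be the orthogonal projector onto the range of $\operatorname{diag}(\rho_j)W$, and let $P^\perp=I-P$. Define the operators

$$D_j=\rho_j\partial_j,\qquad D_j^*=2x_j-D_j .$$

With $\mathbf e_j$ the coordinate vectors, differentiating the projector gives

$$D_jP=-2x_j\big(P^\perp\mathbf e_j\mathbf e_j^TP+P\mathbf e_j\mathbf e_j^TP^\perp\big). \tag{D.1}$$

All iterated $D_j$-derivatives of $P$ are therefore bounded. Since $\rho_j$ vanishes at $x_j=\pm1$, the identity $\mathbb E[(D_jU)V]=\mathbb E[U\,D_j^*V]$ holds for all smooth functions used below.

**The test function.** Put

$$\xi_j=s_jx_j,\qquad\mathbf U=P^\perp\boldsymbol\xi,\qquad Z=\sum_jD_j^*U_j .$$

For smooth $g$,

$$\mathbb E[g(W^T\mathbf x)Z]=\mathbb E\big[\mathbf U^T\operatorname{diag}(\rho_j)W\nabla g\big]=0 .$$

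By density, the same holds whenever $g(W^T\mathbf x)$ is square integrable, which we may assume.

We have $D_iD_j^*-D_j^*D_i=2\rho_j$ if $i=j$, and zero otherwise. Integration by parts therefore gives

$$\mathbb EZ^2=\sum_{i,j}\mathbb E[D_iU_j\,D_jU_i]+2\sum_j\mathbb E[\rho_jU_j^2]\le\sum_j\mathbb E|D_j\mathbf U|^2+2\,\mathbb E|\mathbf U|^2. \tag{D.2}$$

By (D.1), $|D_j\mathbf U|^2\le2s_j^2+8(P\boldsymbol\xi)_j^2+8(P^\perp\boldsymbol\xi)_j^2$. Since $|\boldsymbol\xi|^2\le L$, we obtain $\mathbb EZ^2\le12L$.

**The correlation.** Let $a_j=D_jh=s_j\rho_j\varphi'(x_j)$. As $|\varphi'|\le1$ and $0<\varphi''\le2$, we have $|a_j|\le|s_j|$ and $|D_ja_j|\le4$. Moreover,

$$\mathbb E[hZ]=\mathbb E[\mathbf a^T\boldsymbol\xi]-\mathbb E[\mathbf a^TP\boldsymbol\xi].$$

The first term equals $\tau L$, where $\tau=\frac14\mathbb E[\rho_1^2\varphi''(x_1)]\in(0,1)$ depends only on $\theta$.

For the second term, (D.1) gives

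$$D_j(P\mathbf a)_j=-2x_j(P\mathbf a)_j+P_{jj}\big(D_ja_j-2x_ja_j+4x_j(P\mathbf a)_j\big).$$

Integration by parts gives $\mathbb E[D_j(P\mathbf a)_j]=2\,\mathbb E[x_j(P\mathbf a)_j]$. Combining these identities,

$$4\,\mathbb E[x_j(P\mathbf a)_j]=\mathbb E\big[P_{jj}\big(D_ja_j-2x_ja_j+4x_j(P\mathbf a)_j\big)\big].$$

Multiply by $s_j$ and sum. We have $\sum_jP_{jj}^2\le\sum_jP_{jj}=r$ and $|P\mathbf a|\le\sqrt L$. Hence, for $r\le L$,

$$|\mathbb E[\mathbf a^TP\boldsymbol\xi]|\le\tfrac32r+\sqrt{rL}\le3\sqrt{rL}.$$

Set $c_\theta=\tau^2/48$. If $r\le c_\theta L$, then $\mathbb E[hZ]\ge\tau L/2$. By Cauchy–Schwarz,

$$\mathbb E\big(h-g(W^T\mathbf x)\big)^2\ge\frac{(\tau L/2)^2}{12L}=c_\theta L. \qquad∎$$

**The shared subspace in Section 4.2.** Take $\mathbf U=P^\perp\mathbf e_i$ instead, and call the resulting test function $Z_i$. It is again orthogonal to all square-integrable functions of $W^T\mathbf x$. By (D.1), the squared Frobenius norm of $D_jP$ is $8x_j^2P_{jj}(1-P_{jj})\le2$. Thus (D.2) gives $\sum_i\mathbb EZ_i^2\le4N$.

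For the chain, $\partial_if_i\le-\theta/4$. Since $\mathbb E\rho_i=2/3$, for $r\le N/3$ we have

$$-\sum_i\mathbb E[f_iZ_i]\ge\frac\theta4\,\mathbb E\sum_i\rho_i(1-P_{ii})\ge\frac\theta4\Big(\frac{2N}3-r\Big)\ge\frac{\theta N}{12}.$$

Cauchy–Schwarz gives $\operatorname{err}^2\ge\theta^2/576$.

## References

[1] C. Y. Wong, P. Seshadri, G. T. Parks, M. Girolami, Embedded ridge approximations, Comput. Methods Appl. Mech. Engrg. 372 (2020). arXiv:1907.07037.

[2] O. Zahm, P. G. Constantine, C. Prieur, Y. M. Marzouk, Gradient-based dimension reduction of multivariate vector-valued functions, SIAM J. Sci. Comput. 42 (2020).

[3] M. Bachmayr, A. Cohen, G. Migliorati, Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients. arXiv:1509.07045.

[4] T. Y. Hou, Q. Li, P. Zhang, Exploring the locally low dimensional structure in solving random elliptic PDEs. arXiv:1607.00693.

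[5] P. Rebeschini, S. Tatikonda, Locality in network optimization. arXiv:1509.06246.

[6] S. Shin, M. Anitescu, V. M. Zavala, Exponential decay of sensitivity in graph-structured nonlinear programs. arXiv:2101.03067.

[7] R. Rossignol, Noise-stability and central limit theorems for effective resistance of random electric networks, Ann. Probab. 44 (2016) 1053–1106.

[8] A. Schild, S. Rao, N. Srivastava, Localization of electrical flows, SODA 2018. arXiv:1708.01632.

[9] O. Gurel-Gurevich, A. Nachmias, S. Sachdeva, A tight bound on localization of electrical flows, preprint, 2026. The bound is restated as Lemma 3 of arXiv:2612.36280.

[10] E. Friedgut, Boolean functions with low average sensitivity depend on few coordinates, Combinatorica 18 (1998) 27–35.

[11] N. Linial, Y. Mansour, N. Nisan, Constant depth circuits, Fourier transform, and learnability, J. ACM 40 (1993) 607–620.

[12] A. Eskenazis, P. Ivanisvili, Learning low-degree functions from a logarithmic number of random queries, STOC 2022.

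[13] E. M. Stein, Topics in Harmonic Analysis Related to the Littlewood–Paley Theory, Princeton University Press, 1970.

[14] Y. Ouyang, D. Spector, C. B. Stockdale, A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068.

[15] Z. Wang, Endpoint Riesz transforms on normalized graphs. arXiv:2609.28531.

[16] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014, Chapter 9.
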